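\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,float,algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{question}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{eg}{Example}
\newtheorem{corr}{Corollary}

\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Cu}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\mk}{{\triangleright}}
\newcommand{\di}{{\diamond}}

\title{The Existence of Arbitrarily Large Robust Bisimulations Is Undecidable for Stable Linear Systems with Finite Input Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan and Tarraf asked when a linear system with a finite input alphabet has finite uniform bisimulations with arbitrarily many classes. We study this question for Schur stable systems and for robust bisimulations, meaning those that stay exact under small state disturbances, counting only reachable classes. Arbitrarily many classes are possible exactly when the closure of the set of forced responses has infinitely many connected components. Arbitrarily small classes are possible exactly when it is totally disconnected. We prove that both conditions are undecidable for the systems $x_{t+1}=x_t/b+u_t$ in $\mathbb{R}^3$, with $b\ge2$ an integer and a rational alphabet. The first remains undecidable when $b$ and all input letters but one are fixed. For the same systems, it is decidable whether any prescribed number of classes can be reached.
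\end{abstract}

\section{Introduction}

A finite bisimulation replaces a dynamical system by a finite state machine without approximation error. Identifying the systems that have one is a basic question in the verification and control of hybrid systems \cite{Alur}. Positive answers are known for o-minimal hybrid systems \cite{LPS}, for controllable linear systems with suitable partitions \cite{TP}, and for stable switched linear systems outside a neighborhood of the origin \cite{Gol}.

Fan and Tarraf \cite{FT} took up the question for linear systems whose inputs range over a finite alphabet. For a Schur stable system, they obtained a bisimulation with two classes from any disconnection of the closure of the forced responses. They then asked when the number of classes can be made arbitrarily large \cite[Problem 2]{FT}. They gave a sufficient condition, under which the classes can also be made arbitrarily small, and they left open the gap between necessary and sufficient conditions.

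These systems have no guards, resets or sensors, and every input acts by the same contraction followed by a translation. One might therefore expect a checkable criterion. We show that none exists for robust bisimulations, which are the ones that disconnections produce. Specifically:

\begin{enumerate}
\item We characterize the Schur stable systems whose robust bisimulations can have arbitrarily many reachable classes, and those for which the classes can be arbitrarily small.
\item When $A^{-1}$ is an integer matrix and the other data are rational, we give an algorithm that decides whether a prescribed number of classes can be reached.
\item We prove that the existence of arbitrarily many classes is undecidable within this family. This holds in dimension three, for one fixed scalar matrix $A$, with only one input letter varying.
\item We prove that the existence of arbitrarily small classes is also undecidable in dimension three, when the scalar matrix and the alphabet are both given as data.
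\end{enumerate}

The first two items rest on standard tools. The last two are the main contribution.

\emph{Paper Organization}: Section \ref{sec:defn} defines robust bisimulations. Section \ref{sec:setup} poses the problems and discusses related work. Section \ref{sec:results} states the results, Section \ref{sec:algo} gives the algorithm, and Section \ref{sec:proofs} contains the proofs. Examples and open questions follow in Sections \ref{sec:eg} and \ref{sec:end}.

\emph{Notation}: The positive integers are denoted by $\mathbb{Z}_+$, the closure of a set by $cl(\cdot)$, the $n\times n$ identity by $I_n$, and the standard basis of $\mathbb{R}^3$ by $e_1,e_2,e_3$. A set is \emph{clopen} in $K$ if it is relatively closed and open. For a finite alphabet $\Sigma$, the sets $\Sigma^*$, $\Sigma^+$ and $\Sigma^\omega$ consist of the finite words, the nonempty finite words and the infinite sequences. We write $\pm V$ for $V\cup(-V)$.

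\section{Robust Finite Uniform Bisimulations}
\label{sec:defn}

\subsection{Proposed Notions}

Consider a system $x_{t+1}=f_{u_t}(x_t)$ on $\mathbb{R}^n$ with inputs in a finite set $\U$. A set $\mathcal{S}$ is \emph{invariant} if $f_u(\mathcal{S})\subset\mathcal{S}$ for all $u\in\U$.

\begin{defn}[\cite{FT}]
A \emph{finite uniform bisimulation} on a nonempty invariant set $\mathcal{S}$ is an equivalence relation $\sim$ on $\mathcal{S}$ with finitely many classes such that $x\sim x'$ implies $f_u(x)\sim f_u(x')$ for every $u\in\U$.
\end{defn}

The relation with a single class is excluded in \cite{FT}. We allow it, since we shall count classes explicitly.

\begin{defn}
A finite uniform bisimulation on $\mathcal{S}$ is \emph{robust} if there is $\delta>0$ such that
\[
f_u(x)+e\in\mathcal{S}\quad\text{and}\quad f_u(x)+e\sim f_u(x)
\qquad\text{whenever } x\in\mathcal{S},\ u\in\U,\ \|e\|\le\delta .
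\]
We then call it a \emph{robust bisimulation}.
\end{defn}

\subsection{Deterministic Finite State Models}

The classes of a finite uniform bisimulation are the states of a deterministic finite state machine (DFM), in which input $u$ takes $[x]$ to $[f_u(x)]$. Robustness means that the same DFM gives the exact class of the state, at all times, for the disturbed system $x_{t+1}=f_{u_t}(x_t)+e_t$ with $\|e_t\|\le\delta$.

\section{Problem Setup and Formulation}
\label{sec:setup}

\subsection{Systems of Interest \& Problem Statement}

Throughout, we consider
\begin{equation}
\label{eq:plant}
x_{t+1}=f_{u_t}(x_t)=Ax_t+Bu_t,\qquad u_t\in\U,
\end{equation}
where $A\in\mathbb{R}^{n\times n}$ is Schur stable and $\U$ is a finite set of vectors containing $0$. For a word $w=u_1\cdots u_k$ we put $f_w=f_{u_1}\circ\cdots\circ f_{u_k}$, so the first letter is the most recent input. The set of forced responses is $\mathcal{A}=\{f_w(0):w\in\U^*\}$. Its closure
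\[
K=cl(\mathcal{A})=\Big\{\sum_{i\ge0}A^iBu_i: u_i\in\U\Big\}
\]
is the unique nonempty compact set satisfying $K=\bigcup_u f_u(K)$ \cite{Hut}.

The \emph{size} of a bisimulation is the number of classes that meet $\mathcal{A}$. For a robust bisimulation this is the number of DFM states reachable from the origin. The \emph{mesh} is the largest diameter of a class.

\begin{question}
\label{pr:z}
Given $z\in\mathbb{Z}_+$, does \eqref{eq:plant} have a robust bisimulation of size at least $z$?
\end{question}

\begin{question}
\label{pr:many}
Does \eqref{eq:plant} have robust bisimulations of arbitrarily large size?
\end{question}

\begin{question}
\label{pr:fine}
Does \eqref{eq:plant} have robust bisimulations of arbitrarily small mesh?
\end{question}

Problem \ref{pr:z} with $z=2$ and Problem \ref{pr:many} are the robust forms of the two problems in \cite{FT}. Problem \ref{pr:fine} corresponds to Remark 1 there. Robustness is our addition to the formulation, and Example \ref{eg:fragile} shows that it matters.

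\subsection{Comparison with Existing Work}

\begin{itemize}
\item The sufficient condition for arbitrarily many classes in \cite[Theorem 3]{FT} is that $A$ be invertible and the sets $f_u(K)$ pairwise disjoint. Example 2 of that paper observes that its method stops at two classes when $K$ has two components. Theorem \ref{th:char} shows that the number of components is the exact obstruction.

\item Undecidability for hybrid automata comes from guards and mode-dependent dynamics \cite{HKPV}. For linear systems, reachability is undecidable when the input set is a finite union of affine subspaces \cite{Fij}. Here the input set is finite and there is no target or state constraint.

\item In fractal geometry, Hata \cite{Hata} showed that connectedness of $K$ is determined by which sets $f_u(K)$ intersect. For integer data, neighbor graphs decide such intersections \cite{BM}. Theorems \ref{th:char} and \ref{th:dec} are applications of these ideas. Xiao \cite{Xiao} gave an effective criterion for a \emph{fractal square} to have finitely many components. In our notation this is the case $A=B=I_2/b$ with $\U\subset\{0,\dots,b-1\}^2$.

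\item Dube \cite{Dube} proved that it is undecidable whether a self-affine attractor meets a given segment, and whether an iterated function system is totally disconnected in the sense of having disjoint pieces. Jolivet and Kari \cite{JK} proved that empty interior is undecidable for graph-directed attractors. Both reductions use maps with different linear parts, which \eqref{eq:plant} does not permit. In our systems every intersection of two pieces is decidable, and the undecidability comes from long chains of intersections.

\item Spaces defined by automata on pairs of addresses, and their realization as self-similar sets, are discussed by Bandt \cite{Bandt}. We realize only the connected components of such a space, which we can do for an arbitrary automaton. We also borrow Bennett's history tape \cite{Ben} and the reading of deterministic tile sets as transducers, as in \cite{Gil}.
\end{itemize}

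\section{Statement of Main Results}
\label{sec:results}

\subsection{Necessary and Sufficient Conditions}

Let $G_k$ be the graph on $\U^k$ in which distinct words $w,w'$ are adjacent when $f_w(K)\cap f_{w'}(K)\neq\varnothing$. For each component of $G_k$, take the union of the corresponding sets $f_w(K)$. These unions are compact and disjoint, so they form a clopen partition $\Pa_k$ of $K$. Let $N\in\mathbb{Z}_+\cup\{\infty\}$ be the number of connected components of $K$.

\begin{thm}
\label{th:char}
For system \eqref{eq:plant}, the following hold.
\begin{enumerate}[(i)]
\item For each $k$ and all small $\eta>0$, the open $\eta$-neighborhoods of the members of $\Pa_k$, in a suitable norm, are the classes of a robust bisimulation. Conversely, the domain of any robust bisimulation contains $K$, and some $\Pa_k$ refines its restriction to $K$.
\item The supremum of the sizes of robust bisimulations is $N$, and $\min(k+1,N)\le|\Pa_k|\le N$.
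\item Robust bisimulations of arbitrarily small mesh exist if and only if $K$ is totally disconnected.
\end{enumerate}
\end{thm}

In particular, the disconnectedness hypothesis of \cite[Theorem 1]{FT} is necessary and sufficient for a robust bisimulation of size at least two.

\begin{thm}
\label{th:dec}
Suppose that $A$ is invertible, $A^{-1}$ has integer entries, and $B$ and $\U$ are rational. For every $z\in\mathbb{Z}_+$, Algorithm \ref{algo} terminates and returns either a partition $\Pa_k$ with at least $z$ members, or the exact value of $N<z$. Thus Problem \ref{pr:z} is decidable for these systems.
\end{thm}

\subsection{Undecidability}

All systems in the next two theorems satisfy the hypotheses of Theorem \ref{th:dec}.

\begin{thm}
\label{th:many}
Let $H\subset\mathbb{Z}_+$ be recursively enumerable. There are an integer $b\ge2$, a finite set $\U_0\subset\mathbb{Q}^3$ containing $0$, and vectors $\alpha,\beta\in\mathbb{Q}^3$ with the following property. For every $m\in\mathbb{Z}_+$, the system
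\begin{equation}
\label{eq:family}
x_{t+1}=\tfrac1b\,x_t+u_t,\qquad u_t\in\U_0\cup\{\alpha+b^{-m}\beta\},
\end{equation}
has disconnected $K$, and it has robust bisimulations of arbitrarily large size if and only if $m\notin H$. In particular, Problem \ref{pr:many} is undecidable.
\end{thm}

\begin{corr}
\label{cor}
Let $H$ be nonrecursive in Theorem \ref{th:many}.
\begin{enumerate}[(i)]
\item No algorithm halts on exactly those systems \eqref{eq:family} that have robust bisimulations of arbitrarily large size.
\item No computable function of $m$ bounds the largest size in all cases where that size is finite.
\end{enumerate}
\end{corr}

By part (i), a sufficient condition for Problem \ref{pr:many} that can be confirmed by a finite computation whenever it holds can never be necessary.

\begin{thm}
\label{th:fine}
Given an integer $b\ge2$ and a finite set $\U\subset\mathbb{Q}^3$ containing $0$, it is undecidable whether the system $x_{t+1}=x_t/b+u_t$ has robust bisimulations of arbitrarily small mesh. This remains true under the promise that $K$ is disconnected.
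\end{thm}

In geometric terms, both finiteness of the number of components and total disconnectedness are undecidable for self-similar sets in $\mathbb{R}^3$ generated by rational homotheties with a common ratio $1/b$.

\section{Constructive Algorithm}
\label{sec:algo}

The algorithm first computes the integer points of $K-K$, by the usual neighbor graph procedure \cite{BM}. It then builds the graphs $G_k$ in turn.

\begin{algorithm}[H]
\caption{Reaching a Prescribed Number of Classes}
\label{algo}
\begin{algorithmic}[1]
\Statex \textbf{Input}: $A$, $B$, $\U$ as in Theorem \ref{th:dec}, and $z\in\mathbb{Z}_+$.
\State Rescale the state so that $B\U\subset\mathbb{Z}^n$.
\State Find $j$ with $\|A^j\|_1\le1/2$, and set $R=4\max_u\|Bu\|_1\sum_{i<j}\|A^i\|_1$.
\State $\mathcal{W}\leftarrow\{v\in\mathbb{Z}^n:\|v\|_1\le R\}$.
\While{some $v\in\mathcal{W}$ has $A^{-1}(v+Bu'-Bu)\notin\mathcal{W}$ for all $u,u'\in\U$}
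\State Delete $v$ from $\mathcal{W}$.
\EndWhile
\For{$k=0,1,2,\dots$}
\State Form $G_k$ by joining distinct $w,w'\in\U^k$ when $A^{-k}(f_{w'}(0)-f_w(0))\in\mathcal{W}$.
\State If $|\Pa_k|\ge z$, \textbf{return} the components of $G_k$.
\State If $k\ge1$ and $|\Pa_k|=|\Pa_{k-1}|$, \textbf{return} $N=|\Pa_k|$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Derivation of Main Results}
\label{sec:proofs}

\subsection{Derivation of Theorems \ref{th:char} and \ref{th:dec}}

\begin{proof}[Proof of Theorem \ref{th:char}]
Choose a norm and $r\in(0,1)$ with $\|A\|\le r$. The partitions $\Pa_k$ have three properties.
\begin{enumerate}[(a)]
\item $\Pa_{k+1}$ refines $\Pa_k$, because $f_{wu}(K)\subset f_w(K)$.
\item $\Pa_{k+1}$ is obtained from the sets $f_u(X)$, with $u\in\U$ and $X\in\Pa_k$, by repeatedly merging sets that meet. Indeed, each $f_u(X)$ is the union of the sets $f_{uw}(K)$ over a connected subgraph of $G_{k+1}$.
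\item Every finite clopen partition of $K$ is refined by $\Pa_k$ for large $k$. Its members are at positive distance from one another, while $f_w(K)$ has diameter at most $r^k\operatorname{diam}K$.
\end{enumerate}

(i) By (a) and (b), each $f_u$ maps each member of $\Pa_k$ into a member of $\Pa_k$. For small $\eta$, the open $\eta$-neighborhoods of the members are disjoint. They form a robust bisimulation with $\delta=(1-r)\eta$. Its size is $|\Pa_k|$, since $\mathcal{A}$ is dense in $K$.

Conversely, take a robust bisimulation on $\mathcal{S}$. Invariance and stability give $K\subset cl(\mathcal{S})$. Every $y\in K$ lies in some $f_u(K)$, so it is within $\delta/2$ of $f_u(x)$ for some $x\in\mathcal{S}$. The ball of radius $\delta/2$ about $y$ therefore lies in one class. Hence the classes induce a finite clopen partition of $K$, and (c) applies.

(ii) Members of $\Pa_k$ are unions of components, so $|\Pa_k|\le N$. In a compact metric space, any finitely many distinct components can be separated by a finite clopen partition. Thus (c) gives $|\Pa_k|\to N$, and (i) identifies this limit with the supremum of the sizes. If $|\Pa_{k+1}|=|\Pa_k|$, then $\Pa_{k+1}=\Pa_k$ by (a), and the sequence is constant from then on by (b). So $|\Pa_k|$ increases strictly until it equals $N$.

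(iii) By (i), every component of $K$ lies in one class of any robust bisimulation. This proves necessity. A totally disconnected compact metric space has finite clopen partitions of arbitrarily small mesh, so (c) and (i) prove sufficiency.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dec}]
The number $R$ bounds the $1$-norm diameter of $K$. If $v\in\mathbb{Z}^n\cap(K-K)$, then $A^{-1}(v+Bu'-Bu)$ lies in the same set for some $u,u'$. So no such $v$ is deleted. Conversely, any surviving $v$ begins a bounded sequence $v_{i+1}=A^{-1}(v_i+Bu_i'-Bu_i)$, which gives $v=\sum_iA^iB(u_i-u_i')\in K-K$. Hence the final $\mathcal{W}$ is $\mathbb{Z}^n\cap(K-K)$.

For $w,w'\in\U^k$, the sets $f_w(K)$ and $f_{w'}(K)$ meet exactly when the integer vector $A^{-k}(f_{w'}(0)-f_w(0))$ lies in $K-K$. So the algorithm computes $G_k$ correctly. Termination and correctness now follow from the proof of Theorem \ref{th:char}(ii).
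\end{proof}

\subsection{Realization of Circuits by Linear Systems}

Both undecidability proofs use one geometric construction. We place small copies of $K$ in little cubes and string the cubes into wires. When two cubes share part of a face, their relative offset determines which of their subcubes touch, and with what offset. The offsets thus act as the states of an automaton that reads pairs of input words. In three dimensions the wires can be routed so as to prescribe this automaton.

\begin{defn}
A \emph{circuit} consists of:
\begin{itemize}
\item a finite set $\N$ of \emph{nodes};
\item a finite set $V\subset\mathbb{Q}^3$ of \emph{types} with $V\cap(-V)=\varnothing$, some of which are declared to be \emph{wires};
\item a set of \emph{links} $(a,v,a')\in\N\times V\times\N$, in which $v$ is not a wire;
\item for each $v\in V$, a nonempty set of triples $(a,v',a')\in\N\times V\times\N$, called the \emph{contacts of $v$}.
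\end{itemize}
\end{defn}

Let $\Cu=[0,1]^3$, and let $\J$ be $\Cu$ with its twelve closed edges removed. Given an integer $b\ge2$ and a finite set $D\subset\mathbb{Q}^3$ of \emph{digits}, a triple $(d,v',d')\in D\times V\times D$ is a \emph{joint} if $d'-d=v'$. For $v\in V$, it is a \emph{$v$-joint} if $bv+d'-d=v'$.

\begin{defn}
A \emph{realization} of a circuit is a pair $(b,D)$, with a partition of $D$ into nonempty sets $D_a$, $a\in\N$, such that:
\begin{enumerate}
\item[(R1)] $\Cu+d\subset b\J$ for all $d\in D$.
\item[(R2)] If $d\neq d'$ and $d'-d\notin\pm V$, then $\J+d$ and $\J+d'$ are disjoint. The sets $D_a$ are the components of the graph formed by the joints of wire type. Replacing digits by their nodes in the other joints gives exactly the links.
\item[(R3)] If $v\in V$ and $bv+d'-d\notin V$, then $\J+d$ and $\J+d'+bv$ are disjoint. Replacing digits by their nodes in the $v$-joints gives exactly the contacts of $v$.
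\end{enumerate}
\end{defn}

A realization defines the maps $f_d(x)=(x+d)/b$. Fix $d_0\in D$. Moving the origin to $d_0/(b-1)$ turns these maps into system \eqref{eq:plant} with
\begin{equation}
\label{eq:system}
A=I_3/b,\qquad B=I_3,\qquad \U=(D-d_0)/b .
\end{equation}
We work in the original coordinates and use $D$ as the alphabet. By (R1), $K\subset\J$. For $v\in V$, put
\[
C_v^k=\{(x,x')\in D^k\times D^k: f_x(K)\cap(f_{x'}(K)+v)\neq\varnothing\}.
\]

\begin{lem}
\label{lem:rec}
In any realization:
\begin{enumerate}[(i)]
\item $C_v^0$ contains the pair of empty words. Moreover, $(dx,d'x')\in C_v^{k+1}$ if and only if there is a $v$-joint $(d,v',d')$ with $(x,x')\in C_{v'}^k$.
\item $G_{k+1}$ consists of the copies $dG_k$, $d\in D$, and the edges $\{dx,d'x'\}$ for which $(d,v,d')$ is a joint and $(x,x')\in C_v^k$.
\item If $x'$ is adjacent to $x$ in $G_k$, then $f_{x'}=f_x(\cdot+p)$ for some $p\in\pm V$. Distinct neighbors of $x$ give distinct $p$.
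\end{enumerate}
\end{lem}

\begin{proof}
Every type has a contact. Starting from $v_0=v$, we can therefore choose a $v_i$-joint $(d_i,v_{i+1},d_i')$ for each $i\ge0$. Then
\[
\sum_{i\ge0}b^{-i-1}(d_i-d_i')=\sum_{i\ge0}b^{-i-1}(bv_i-v_{i+1})=v,
\]
so $K$ meets $K+v$. Next, $(dx,d'x')\in C_v^{k+1}$ means that $f_x(K)+d$ meets $f_{x'}(K)+d'+bv$. Since $K\subset\J$, (R3) gives the rest of (i). In the same way, (R2) gives (ii).

For (iii), the offset lies in $\pm V$ at the first letter where $x$ and $x'$ differ, by (R2). It stays in $\pm V$ at each later letter, by (R3). Two distinct neighbors with the same $p$ would be adjacent to each other with offset $0\notin\pm V$.
\end{proof}

Call a circuit \emph{standard} if it has the following form. There are a finite set $Q$ and distinct rationals $t_q\in(0,1/2)$, $q\in Q$. The types are
\[
e_1,\quad e_2,\quad e_3,\qquad v_q=e_3+t_qe_1,\qquad \bar v_q=e_3-t_qe_1\qquad(q\in Q),
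\]
and all but the $v_q$ are wires. Put $\nu(e_i)=e_i$ and $\nu(v_q)=\nu(\bar v_q)=e_3$. The middle entry of a contact of a wire $v$ is $\nu(v)$. The middle entry of a contact of $v_q$ is $e_3$ or some $v_{q'}$. Finally, every node occurs in a link or a contact.

\begin{lem}
\label{lem:real}
Every standard circuit has a realization, which can be computed from the circuit.
\end{lem}

\begin{proof}
\emph{Step 1: Endpoints.} Regard contacts of different types as distinct. For each contact $c=(a,v',a')$ of a type $v$, choose a rational point $p_c$ in the relative interior of the rectangle $\Cu\cap(\Cu+v)$. Make the choices so that
\begin{equation}
\label{eq:generic}
p_c-p_{c'}\notin V-V\qquad\text{for }c\neq c'.
\end{equation}
Put $p_c'=p_c-v$. If $\nu(v)=e_i$, then $p_c$ and $p_c'$ are interior to the faces $x_i=1$ and $x_i=0$, respectively. All these points are distinct. At each of them attach a short segment, called a \emph{stub}, that points perpendicularly into the cube. Assign the stub at $p_c$ to $a$ and the stub at $p_c'$ to $a'$.

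For each link $(a,v_q,a')$, choose a separate rational \emph{link point} in the interior of $\Cu$. Attach to it a stub in direction $-e_3$ assigned to $a$, and a stub in direction $e_3$ assigned to $a'$. Give all stubs small rational lengths, so that two stubs meet only at a common link point.

\emph{Step 2: Routing.} Treat the nodes in turn. Join the free ends of the stubs of a node by axis-parallel polygonal paths with rational vertices. These paths are to lie in the open cube, and to avoid the link points and all segments assigned to other nodes. They exist because removing finitely many segments from the open cube leaves a connected open set. They can be found by exhaustive search. Assign them to the node.

\emph{Step 3: Digits.} Choose $b$ so that multiplication by $b$ sends every $t_q$, and every coordinate of an endpoint of a segment, into $10\mathbb{Z}$. After scaling by $b$, the network is a union of edges of the grid $10\mathbb{Z}^3$. Take as digits all integer points of the scaled network except the points $bp_c$. Each digit belongs to the node of its segment. A scaled link point belongs to the node of its upper stub.

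Now shift some digits. At the link point of $(a,v_q,a')$, shift the digit by $t_qe_1$. For each contact $c$ with middle entry $v_q$, shift the digit $bp_c'$ by $t_qe_1$. Let $D$ be the resulting set.

\emph{Step 4: Verification.} Every digit has two coordinates in $[10,b-9]$ and the third in $[0,b-1]$. This gives (R1).

For distinct unshifted digits, $\J+d$ and $\J+d'$ meet exactly when $d'-d=\pm e_i$ for some $i$. Two such digits lie on a common grid edge of the network, since the $i$th coordinate of one of them is not a multiple of $10$. Hence they belong to the same node. The cube of a shifted digit touches only those of the adjacent digits on its own stubs. It has a joint of wire type $\bar v_q$ to the digit above. At a link point it also has a joint of type $v_q$ from the digit below. Step 2 connected each node without passing through a link point, so (R2) holds.

Finally, let $v\in V$ and $\nu(v)=e_i$. The cubes $\Cu+d$ and $\Cu+d'+bv$ can meet only in the plane $x_i=b$. To reach this plane, $d$ must equal $bp_c-e_i$ and $d'$ must be the possibly shifted digit at $bp_{c'}'$, for some contacts $c,c'$. If $p_c\neq p_{c'}'+v$, then
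\begin{equation}
\label{eq:margin}
d\text{ and }d'+bv\text{ differ by at least }9\text{ in some coordinate},
\end{equation}
and the cubes are disjoint. If $p_c=p_{c'}'+v$, then \eqref{eq:generic} shows that $c=c'$ and that $c$ is a contact of $v$. In that case $bv+d'-d$ is the middle entry of $c$, by Step 3. This gives (R3).
\end{proof}

\subsection{Derivation of Theorem \ref{th:many} \& Corollary \ref{cor}}

We first define an equivalence relation on sequences in which all long words collapse into one class exactly when $m\in H$. We then realize it by a circuit. Because $K$ is self-similar, any identification of two sequences is inherited after every prefix. The construction must tolerate this, and for that reason it uses an injective map.

\paragraph{An injective map on words.}
Fix a deterministic Turing machine with one tape, infinite to the right. We require that it run forever from the blank tape, and that its tape begin with $1^m!$ at some time if and only if $m\in H$. Here $1$ and $!$ are tape symbols. Such a machine enumerates $H$ and displays each element in turn.

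A \emph{record} is a finite word with two tracks. The first holds tape symbols, exactly one of which also carries the head and the state. The second holds a list of machine instructions followed by blanks. Let $\Gamma$ be the alphabet of such two-track letters.

The \emph{successor} $c^+$ of a record $c$ is obtained by executing the applicable instruction and appending it to the list. It is defined when an instruction applies, the second track has a blank, and the head stays inside the word. The last listed instruction tells how to undo the step, so $c\mapsto c^+$ is injective. Let $c_k$ be the initial record of length $k$. Its list is empty, so it is not a successor.

Order $\Gamma$, call its least letter $o$, and put $\Sigma=\Gamma\cup\{\mk\}$ with a new letter $\mk$. Define a partial map $T$ on $\Sigma^+$ by
\begin{align*}
T(w)&=\text{the lexicographic predecessor of $w$ in }\Gamma^{|w|} &&(w\in\Gamma^+,\ w\neq o^{|w|}),\\
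T(o^{k+1})&=\mk c_k &&(k\ge1),\\
T(\mk c)&=\mk c^+ &&(\text{when $c^+$ is defined}).
\end{align*}
This map is injective and preserves length. Its graph is a regular language over $\Sigma\times\Sigma$. It cannot be iterated forever on any word: the lexicographic descent ends, and afterwards the second track fills up.

\paragraph{An equivalence relation on sequences.}
Put $\Delta=\Sigma\cup\{\di\}$ and $\N=\Delta\cup\{\#\}$, with two more new letters. Define the regular language
\[
Z=\Sigma\,\mk\,\Sigma^*\ \cup\ \di\,(\Sigma^*\setminus\operatorname{range}T).
\]
Let $E\subset\N^\omega\times\N^\omega$ consist of the following pairs, where $y,y'\in\N^\omega$ and $g,g'\in\Delta^\omega$ are arbitrary:
\begin{enumerate}
\item[(E1)] $(\#y,\ \#y')$;
\item[(E2)] $(g,\ g')$;
\item[(E3)] $(w\#y,\ \di T(w)\#y')$, for $w$ in the domain of $T$;
\item[(E4)] $(w\#y,\ g)$, for $w\in Z$.
\end{enumerate}
Let $W_m\subset\Gamma^{m+1}$ be the set of words whose tape symbols spell $1^m!$, and put
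\[
E_m=\{(\mk wy,\ o^\omega): w\in W_m,\ y\in\N^\omega\}.
\]
A \emph{move} is a pair $(xy,xy')$ with $x\in\N^*$ and $(y,y')\in E\cup E_m$. Let $\equiv$ be the equivalence relation generated by the moves. Let $\equiv_k$ be the equivalence relation on $\N^k$ generated by their length-$k$ prefixes.

\begin{lem}
\label{lem:classes}
For $k\ge1$, the relation $\equiv_k$ has at least two classes. The number of its classes is bounded in $k$ if and only if $m\in H$.
\end{lem}

\begin{proof}
No move changes whether a sequence begins with $\#$. This proves the first assertion.

By (E2), all of $\Delta^\omega$ lies in one $\equiv$-class, which we call the \emph{ground}. Every other sequence has the form $w\#y$ with $w\in\Delta^*$. By (E1), its class depends only on $w$, so we may speak of the class of $w$.

For $x\in\Delta^*$ and $w$ in the domain of $T$, call $x\di T(w)$ a \emph{child} of $xw$. By (E3), parent and child have the same class. A word has at most one parent, which is recovered from its last $\di$ by injectivity of $T$. The parent has one $\di$ fewer. Thus $\Delta^*$ is a forest of finitely branching rooted trees.

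\emph{Suppose $m\in H$.} There is $k_0$ such that, for every $k\ge k_0$, the run from $c_k$ reaches a record with a prefix in $W_m$. Let $w\in\Gamma^{k+1}$ with $k\ge k_0$. Iterating $T$ takes $w$ to $o^{k+1}$, then to $\mk c_k$, and then to a word $\mk c$ for such a record $c$. For $x\in\Delta^*$, the word $xw$ therefore has a descendant $x\di^j\mk c$, which is in the ground by $E_m$.

Now consider any root. If it contains $\di$, it has a suffix in $Z$, because it has no parent. If it lies in $\Sigma^*$ and contains $\mk$ after the first position, it again has a suffix in $Z$. In both cases it is in the ground by (E4). Every other root of length greater than $k_0+1$ has a suffix in $\Gamma^{k_0+1}$, so it too is in the ground. Only finitely many roots remain. Hence $\equiv$ has finitely many classes, and their number bounds that of each $\equiv_k$.

\emph{Suppose $m\notin H$.} Call a word \emph{good} if it lies in $\Gamma^*$, or equals $\mk c$ for a record $c$ in the run from some $c_k$. Good words are closed under $T$ and under taking suffixes. Each good word $\gamma$ is a root, and the words of its tree have the form
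\[
w_1\di w_2\di\cdots\di w_j .
\]
Here $w_j$ is good, every earlier $w_i$ is a prefix of a good word, and $w_j\in\operatorname{range}T$ if $j>1$. Such a word has no suffix in $Z$. Since $m\notin H$, it has no factor in $\mk W_m$.

This tree is finite. Along a branch, the last block is replaced by the image under $T$ of one of its suffixes. Its length never increases, and it cannot stay constant forever because $T$ cannot be iterated forever. So there is no infinite branch, and K\"onig's lemma applies.

Let $F_\gamma$ be the union of the sets $w\#\N^\omega$ over the words $w$ of the tree. We check that no move enters or leaves $F_\gamma$. If the prefix $x$ of a move contains $\#$, or the move comes from (E1), then both sequences agree up to their first $\#$. In the remaining cases $x\in\Delta^*$. A move from (E3) then relates a parent and a child. A move from (E2), (E4) or $E_m$ involves no sequence of $F_\gamma$, by the properties just established.

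For large $k$, the length-$k$ prefixes of $F_\gamma$ therefore form a union of $\equiv_k$-classes and determine $F_\gamma$. There are infinitely many good words, and their sets $F_\gamma$ are nonempty and disjoint. So the number of classes is unbounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:many}]
\emph{Step 1: A circuit independent of $m$.} The relation $E$ is an $\omega$-regular language over $\N\times\N$. It is also closed, since a limit of pairs from (E3) or (E4) with $|w|\to\infty$ belongs to (E2). Take a B\"uchi automaton for $E$ with one initial state, and delete the states from which nothing is accepted. Every remaining state has an outgoing transition. Since $E$ is closed, it is exactly the set of labels of infinite paths from the initial state.

Let $Q$ consist of the states of this automaton and three new elements $\rho,\sigma,\tau$. Define a standard circuit with node set $\N$ as follows.
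\begin{itemize}
\item Each wire $v$ has the contacts $(a,\nu(v),a)$, $a\in\N$.
\item Each transition from $q$ to $q'$ with label $(a,a')$ gives a contact $(a,v_{q'},a')$ of $v_q$. If $q$ is the initial state, this triple is also a link.
\item The contacts of $v_\rho$ are $(a,e_3,o)$, for $a\in\Gamma$ with tape symbol $1$.
\item The contacts of $v_\sigma$ are $(a,v_\tau,o)$, for $a\in\Gamma$ with tape symbol $!$.
\item The contacts of $v_\tau$ are $(a,v_\tau,o)$, for all $a\in\N$.
\item There is one further link, $(\mk,v_\rho,o)$.
\end{itemize}
Take the realization constructed in Lemma \ref{lem:real}.

\emph{Step 2: Writing $m$ into one digit.} Put
\[
s_0=t_\sigma,\qquad s_j=t_\rho+s_{j-1}/b\quad(j\ge1).
\]
Then $0<s_j<1$. For $j\ge1$ the number $bs_j$ is not an integer, so $s_j$ differs from every $t_q$. In particular $s_j\neq s_0$, and hence the $s_j$ are distinct.

At the link point of $(\mk,v_\rho,o)$, change the shift from $t_\rho e_1$ to $s_me_1$. Add the types $v^{(j)}=e_3+s_je_1$ and the wires $\bar v^{(j)}=e_3-s_je_1$ for $1\le j\le m$. Write $v^{(0)}=v_\sigma$ and $\bar v^{(0)}=\bar v_\sigma$. The moved digit now has a joint of type $v^{(m)}$ from below and a joint of type $\bar v^{(m)}$ to the digit above. Its cube touches no other cube and does not reach the boundary of $b\Cu$.

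To find the contacts of the new types, note that
\[
bv^{(j)}=bv_\rho+s_{j-1}e_1,\qquad b\bar v^{(j)}=b\bar v_\rho-s_{j-1}e_1 .
\]
All contacts of $v_\rho$ and $\bar v_\rho$ have middle entry $e_3$. By \eqref{eq:margin}, a horizontal shift of less than $1$ creates no other intersections. We therefore have a realization of the circuit obtained by these changes:
\begin{itemize}
\item the last link becomes $(\mk,v^{(m)},o)$;
\item $v^{(j)}$ has the contacts $(a,v^{(j-1)},o)$, for $a\in\Gamma$ with tape symbol $1$;
\item $\bar v^{(j)}$ has the contacts $(a,\bar v^{(j-1)},a)$, for $a\in\N$.
\end{itemize}
In this circuit, start at a link and repeatedly follow a contact of the current type. The pairs of node sequences read in this way are exactly those of $E\cup E_m$.

\emph{Step 3: Counting components.} The \emph{address} of a word in $D^k$ is its sequence of nodes. By Lemma \ref{lem:rec}(i), for a wire $v$ the address pairs of $C_v^k$ are exactly the pairs $(w,w)$ with $w\in\N^k$.

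We claim that words with the same address lie in one component of $G_k$. This is trivial for $k=0$. Assume it for $k$, and fix $w\in\N^k$. For each digit $d$, the words $dx$ with $x$ of address $w$ lie in one component of $dG_k$. If $(d,v,d')$ is a joint of wire type, Lemma \ref{lem:rec}(ii) gives an edge between this component and the corresponding one of $d'G_k$. Such joints connect each $D_a$, which proves the claim for $k+1$.

By Lemma \ref{lem:rec}, the two ends of an edge of $G_k$ either have equal addresses, or have addresses that form the length-$k$ prefix of a move. Conversely, every such prefix with unequal entries comes from an edge. The components of $G_k$ thus correspond bijectively to the classes of $\equiv_k$. By Lemma \ref{lem:classes} and Theorem \ref{th:char}, $K$ is disconnected, and $N=\infty$ exactly when $m\notin H$.

Finally, choose $d_0$ in \eqref{eq:system} different from the moved digit. Only one input letter then depends on $m$. Since $s_m$ is an affine function of $b^{-m}$ with rational coefficients, this letter has the form $\alpha+b^{-m}\beta$.
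\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
An algorithm as in (i) would make the complement of $H$ recursively enumerable. Given a bound $h(m)$ as in (ii), Algorithm \ref{algo} with $z=h(m)+1$ would decide whether $N$ is finite, and hence whether $m\in H$.
\end{proof}

\subsection{Derivation of Theorem \ref{th:fine}}

In the preceding construction the wires always carry continua, so $K$ is never totally disconnected. We now make them conditional. A path will be able to cross a cube only by laying one row of a tiling and crossing a smaller cube with the new row.

A \emph{Wang tile} is a unit square with colored sides. A tiling places translated copies of tiles on the integer grid so that shared sides have equal colors. A finite tile set is \emph{4-way deterministic} if the colors of any two adjacent sides determine at most one tile. We use the following theorem of Lukkarila \cite{Luk}: \emph{it is undecidable whether a given 4-way deterministic tile set tiles the plane.}

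Take such a tile set. Repeatedly delete any tile whose east color is not the west color of a remaining tile. This does not affect tilings of the plane, and we may assume that some tile is left. Let $Q$ be the set of west colors. Let $\Sigma$ now be a finite set, with at least two elements, containing the south and north colors.

For $q\in Q$, write $T_q(w)=w'$ if there is a valid row of tiles with leftmost west color $q$, south colors $w$ and north colors $w'$. The empty word is sent to itself. Determinism makes $T_q$ a length-preserving partial injection of $\Sigma^*$.

Define a standard circuit with \emph{side nodes} $(a,p)\in\Sigma\times(\pm V)$ and \emph{middle nodes} $(a,q)\in\Sigma\times Q$.
\begin{itemize}
\item The links are $((a,p),v_q,(a,q))$, for all $a$, $p$ and $q$.
\item A wire $v$ has the contacts $((a,v),\nu(v),(a,-v))$, $a\in\Sigma$.
\item A tile with west, south, north and east colors $q,a,a',q'$ gives the contact $((a,v_q),v_{q'},(a',-v_q))$ of $v_q$.
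\end{itemize}
Compute a realization by Lemma \ref{lem:real}. The \emph{color} of a digit is the first entry of its node, and the color of a word is its sequence of colors. No joint connects digits of different colors, so $K$ is disconnected. By Lemma \ref{lem:rec}(i), the color pairs of $C_v^k$ are exactly
\begin{equation}
\label{eq:colors}
(w,w),\ w\in\Sigma^k,\quad\text{for a wire }v;\qquad
(w,T_q(w)),\ w\in\Sigma^k\cap\operatorname{dom}T_q,\quad\text{for }v=v_q .
\end{equation}

For $p\in\pm V$, call $x\in D^k$ a \emph{$p$-terminal} if $f_x(K)$ meets $K+p$. If $dx$ is a $p$-terminal, then $d$ belongs to a side node $(a,p)$ and $x$ is itself a terminal. A \emph{crossing} of $G_k$ is a path, possibly of length zero, from a $p$-terminal to a $p'$-terminal with $p\neq p'$.

Define $\mathcal{L}\subset\Sigma^*$ by induction on length. It contains the empty word, and $aw\in\mathcal{L}$ if and only if $T_q(w)\in\mathcal{L}$ for some $q$.

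\begin{lem}
\label{lem:cross}
\leavevmode
\begin{enumerate}[(i)]
\item Terminals joined by a path in $G_k$ have the same color. If the path is a crossing, this color lies in $\mathcal{L}$.
\item If $w\in\Sigma^k$ is the word of south colors of a row segment in a tiling of the plane, then all terminals of color $w$ lie in one component of $G_k$.
\end{enumerate}
\end{lem}

\begin{proof}
Both statements are trivial for $k=0$. Assume them for $k$.

(i) Cut a path between terminals of $G_{k+1}$ into maximal pieces lying in copies $d_0G_k,\dots,d_jG_k$. Each piece begins and ends at terminals of $G_k$. By induction, the two terminals of piece $i$ have a common color $w_i$. All the digits $d_i$ have the same color $a$, and $d_0,d_j$ belong to side nodes.

Put $w=w_0$. Following the path and using \eqref{eq:colors}, we find that $w_i=w$ when $d_i$ is in a side node, and $w_i=T_q(w)$ when $d_i$ is in the middle node $(a,q)$. Injectivity of $T_q$ is used each time the path returns from a middle node to a side node. Hence both ends of the path have color $aw$.

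Suppose the path is a crossing. Then $d_0$ and $d_j$ lie in different side nodes. Let $i$ be the last index for which $d_i$ is in the node of $d_0$. Then $d_{i+1}$ is in a middle node $(a,q)$, the digit $d_{i+2}$ exists, and $d_{i+2}\neq d_i$. Piece $i+1$ joins a $(d_i-d_{i+1})$-terminal to a $(d_{i+2}-d_{i+1})$-terminal, so it is a crossing of $G_k$. By induction $T_q(w)\in\mathcal{L}$, and so $aw\in\mathcal{L}$.

(ii) Let $aw\in\Sigma^{k+1}$ occur in a tiling. Then $w$ occurs too. So does $T_q(w)$, one row higher, where $q$ is the east color of the tile above $a$. Terminals of every color exist, by \eqref{eq:colors}. Let $X$ and $Y$ be the components of $G_k$ containing the terminals of colors $w$ and $T_q(w)$, respectively.

By \eqref{eq:colors}, the joints of wire type connect the copies $dX$ as $d$ ranges over any one side node $(a,p)$. They also connect the copies $dY$ as $d$ ranges over the middle node $(a,q)$. The link $((a,p),v_q,(a,q))$ joins these two families. So all copies $dX$ with $d$ in a side node of color $a$ lie in one component. They contain all terminals of color $aw$.
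\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fine}]
Suppose the tile set tiles the plane. By Lemma \ref{lem:cross}(ii), each $G_k$ has a component containing an $e_3$-terminal and a $(-e_3)$-terminal. The corresponding member of $\Pa_k$ meets both faces $x_3=1$ and $x_3=0$ of $\Cu$. By Theorem \ref{th:char}(i), every robust bisimulation has Euclidean mesh at least $1$.

Suppose it does not tile the plane. A word of length $\ell$ in $\mathcal{L}$ gives valid rows of lengths $\ell-1,\ell-2,\dots,1$, stacked with their right ends aligned. By compactness, sufficiently large triangles of this kind cannot be tiled. So for some $\ell$, the set $\mathcal{L}$ has no word of length $\ell$, and $G_\ell$ has no crossing.

View $G_{k+\ell}$ as a union of copies $xG_\ell$, $x\in D^k$. By Lemma \ref{lem:rec}(iii), a path that enters one copy from a neighbor and leaves to a different neighbor would give a crossing of $G_\ell$. Every path therefore stays within one copy or two adjacent copies. The members of $\Pa_{k+\ell}$ consequently have Euclidean diameter at most $2\sqrt3\,b^{-k}$. By Theorem \ref{th:char}(i), there are robust bisimulations of arbitrarily small mesh.

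The system \eqref{eq:system} is computable from the tile set, so Lukkarila's theorem completes the proof.
\end{proof}

\section{Illustrative Examples}
\label{sec:eg}

The first two examples separate Problems \ref{pr:z}, \ref{pr:many} and \ref{pr:fine}. The third shows the effect of robustness.

\begin{eg}
Let $A=B=1/4$ and $\U=\{0,1,8,9\}$. Then $K=[0,1]\cup[2,3]$, since this set satisfies $4K=K+\U$. The largest size of a robust bisimulation is two, although $A$ is invertible. For any $z\ge3$, Algorithm \ref{algo} finds $\Pa_2=\Pa_1$ and returns $N=2$.
\end{eg}

\begin{eg}
Let $A=B=I_2/3$ and $\U=\{0,1,2\}\times\{0,2\}$. Then $K$ is the product of $[0,1]$ and the middle-thirds Cantor set, and $|\Pa_k|=2^k$. Arbitrarily large sizes occur, although the disjointness condition of \cite[Theorem 3]{FT} fails. Every robust bisimulation has mesh at least $1$.
\end{eg}

\begin{eg}
\label{eg:fragile}
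Let $A=B=1/2$ and $\U=\{0,1\}$. For each $k$, the intervals $[j2^{-k},(j+1)2^{-k})$, $0\le j<2^k$, form a finite uniform bisimulation on $[0,1)$. But $K=[0,1]$ is connected, so every robust bisimulation has size one.
\end{eg}

\section{Conclusions}
\label{sec:end}

The robust finite uniform bisimulations of a Schur stable system with a finite input alphabet are governed by the components of the closure of its forced responses. This gives exact conditions for arbitrarily large size and for arbitrarily small mesh. Both conditions are undecidable in dimension three, within a family where each prescribed size is decidable.

Several questions remain. Our routing argument needs three dimensions, and we do not settle the general planar case. We do not know whether $A$ can be fixed in Theorem \ref{th:fine}, as it is in Theorem \ref{th:many}. We also leave open the decidability of Problem \ref{pr:z} for general rational $A$, and the corresponding questions for bisimulations that are regular in the sense of \cite{FT} but need not be robust.

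\end{document}
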